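\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hot}{\mathrm{hot}}
\newcommand{\cold}{\mathrm{cold}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Channel Allocation by Local Exchanges:\\ Stability Takes Quadratic Time,\\ Reward Takes Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who share channels without central control can improve their allocation by trading in small groups. We ask how long such trading must last in the worst case, even if the trades are scheduled as well as possible. When no participant may lose, a rank potential shows that $N$ users reach a stable allocation within $O(N^2)$ trades. We prove that this is optimal. For every fixed group size there are instances in which every path to stability has $\Omega(N^2)$ trades, although the users' favourite channels are all different. This also determines the time needed to learn a stable allocation without making a harmful trade. When a trade is accepted whenever it raises the total reward, we construct instances in which every maximal sequence of trades among at most $k$ users has length $2^{\Omega(N/k)}$, and we show that predicting the outcome is PSPACE-complete. In particular, local search for the linear assignment problem takes exponential time under every pivot rule, already for pairwise swaps.
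\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{network} without a central controller has a simple way of improving its channel allocation: a few users who can profit from trading channels do so, and the process repeats until no such group remains. Each step involves a handful of users and causes no collisions.

The designer of such a protocol decides when a trade is acceptable, and which acceptable trade is made next. We study the limits that the first decision imposes, however well the second is made.

\subsection{Multi-user bandits}
In the multi-user bandit model of a cognitive radio network, $N$ users learn the user-dependent qualities of $K$ channels; see \cite{Boursier} for a survey. The reward-optimal allocation can be learned by network-wide procedures, such as auctions \cite{Kalathil} or perturbed game dynamics \cite{Bistritz}.

Avner and Mannor \cite{Avner} took a local approach, which was developed further in \cite{Darak}. In their CSM-MAB algorithm two users swap channels when both consent, and the target is a configuration in which no pair wishes to swap. Their convergence bound rests on a rank potential of size at most $N(K-1)$. They prefer stability to total reward, arguing that a user cannot be asked to step down for another without a costly exchange of reward values.

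This raises two questions. Is the quadratic bound an artifact of the potential, or of the random choice of initiator? And if users did reveal their rewards, and swapped whenever the sum increased, could some schedule make them settle quickly?

\subsection{Assignment problems}
With known rewards, the setting is the housing market of Shapley and Scarf \cite{Shapley}. Top trading cycles moves each user at most once, but may need very large groups. Dynamics of mutually improving swaps are studied in \cite{Damamme,Beynier,Brandt,Gourves}, mainly with regard to efficiency and reachability. Quadratically long sequences are easy to force if only neighbours on a path may trade. When any two users may trade, we know of no earlier superlinear lower bound that holds for every schedule.

For trades with side payments, Dunne \cite{Dunne} proved exponential lower bounds, and Dunne and Chevaleyre \cite{DunneChev} proved PSPACE-completeness of reachability. Their agents hold bundles with complicated, non-additive utilities, whereas here each user holds one channel. In two-sided markets random dynamics can be exponentially slow, but short paths to stability always exist \cite{Ackermann}.

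\subsection{Local search}
A local search problem has the \emph{all-exp property} if, from some starting points, every improving path to a local optimum is exponentially long. The classical examples come from tight PLS-completeness \cite{Schaffer}. Recent work treats sparse constraint problems, independent sets and travelling salesman tours \cite{Kaznatcheev,Ganian,Heimann}. The assignment problem is solvable in polynomial time, so it is not PLS-complete unless all of PLS is easy. To the best of our knowledge, its all-exp property had not been established for any exchange size.

Two hardness results are close to ours. The output of the simplex method is PSPACE-hard to predict under one particular pivot rule \cite{Fearnley}. Reachability between perfect matchings by flips of 4-cycles is PSPACE-complete when there is no objective that the flips must improve \cite{Bonamy}.

\subsection{Our contribution}
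We answer both questions in the negative, for trades among any fixed number $k$ of users:
\begin{itemize}
\item Reaching stability by consent takes $\Theta(N^2)$ trades in the worst case, even for an omniscient scheduler (Theorem~\ref{thm:vol}).
\item Learning a stable configuration without harmful trades takes $\Theta(N\Delta^{-2}\log(1/\delta))$ time slots, for reward gap $\Delta\le 1/(2N)$ and failure probability $\delta\le 1/N$ (Theorem~\ref{thm:learn}).
\item Trades that raise the total reward can take $2^{\Omega(N/k)}$ steps under every schedule, and their outcome is PSPACE-complete to predict (Theorem~\ref{thm:prof}).
\end{itemize}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:conveyor} and~\ref{sec:vol} present and analyse the instance for trading by consent. Sections~\ref{sec:counter} and~\ref{sec:prof} do the same for total reward. Section~\ref{sec:disc} discusses the results, and the lemmas are proved in the appendices.

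\section{Model and Formulation}\label{sec:model}

\subsection{System and users}
There are $N$ users and $K=N$ channels. User $u$ has expected reward $\mu_{u,a}\in[0,1]$ in channel $a$. Preferences are \emph{strict} if the $N$ rewards of each user are distinct. A \emph{configuration} is a bijection from users to channels. An \emph{instance} consists of the matrix $\mu$ and an initial configuration.

The lower bounds of Theorems~\ref{thm:vol} and~\ref{thm:prof} extend to $K>N$, by adding channels that are too poor for anyone to move to.

\subsection{Limited coordination}
\begin{definition}
Let $k\ge2$. A \emph{$k$-exchange} is a change of configuration in which at most $k$ users change channels. It is \emph{voluntary} if no user's expected reward falls and at least one rises. It is \emph{profitable} if the sum of the expected rewards rises.
\end{definition}

A configuration with no voluntary $k$-exchange is \emph{$k$-stable}. The 2-stable configurations are the stable marriage configurations of \cite{Avner}. Profitable $k$-exchanges are the improving steps of local search for the linear assignment problem.

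\subsection{Performance measures}
A \emph{voluntary sequence} is a sequence of voluntary $k$-exchanges that starts from the initial configuration. It is \emph{maximal} if it cannot be extended. Let $V_k(N)$ be the maximum, over instances, of the length of the \emph{shortest} maximal voluntary sequence. Define profitable sequences and $P_k(N)$ in the same way.

The potential of \cite{Avner} counts the pairs $(u,a)$ such that $u$ prefers $a$ to her current channel. Every voluntary exchange lowers it, so
\begin{align}\label{eq:upper}
V_k(N)\le N(N-1).
\end{align}
A profitable sequence never repeats a configuration, so $P_k(N)<N!$.

\subsection{Goal}
We seek lower bounds on $V_k$ and $P_k$. They apply to every protocol that obeys the corresponding acceptance rule, whatever its information, communication or computing power.

\section{The Conveyor Instance}\label{sec:conveyor}

\subsection{Construction outline}
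We prescribe $m=\Omega(N)$ rounds of trading. In round $t$ every user $u$ hands her channel to user $s_tu$, where $s_t$ is a permutation whose cycles have length $k$. Each user likes every channel she receives more than the previous one.

The difficulty is to exclude shortcuts. A user wants all the channels she is going to receive, so for most of the process she envies a constant fraction of the network. This dense envy graph must have no cycle of length at most $k$, other than the scheduled ones. That must remain true when some users run far ahead of others.

We first find such a schedule in an infinite group, and then let the group act on a finite set. Passing from a free structure to a finite quotient is a familiar way to avoid short cycles \cite{Margulis}. Here, however, the set may have only $O(m)$ points, while the words involved have length of order $m$.

\subsection{The schedule}
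For $r\ge3$ consider the free product
\[
\Gamma=\langle s_1,\ldots,s_r \mid s_1^k=\cdots=s_r^k=1\rangle .
\]
Extend the generators periodically by $s_{t+r}=s_t$, and put $g_0=1$ and $g_t=s_t\cdots s_1$. For $0\le t<t'$, the word
\[
g_{t'}g_t^{-1}=s_{t'}\cdots s_{t+1}
\]
is called a \emph{segment} of length $t'-t$.

\begin{lem}\label{lem:words}
If a product of $\ell$ segments, $1\le\ell\le k$, equals $1$ in $\Gamma$, then $\ell=k$ and every segment has length one.
\end{lem}

\begin{lem}\label{lem:action}
For each $k\ge2$ there are positive integers $r\ge3$, $C$ and $D$ with the following property. For every $m\ge1$ and every odd $n\ge Cm$, the group $\Gamma$ acts on a set $U$ of $Dn$ points so that any product of at most $k$ segments, each of length at most $m$, either equals $1$ in $\Gamma$ or has no fixed point.
\end{lem}

The idea behind Lemma~\ref{lem:action} is to make a full period $s_r\cdots s_1$ act as the translation $x\mapsto x+1$ modulo $n$. All long segments then drift in the same direction, and cannot cancel one another.

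\subsection{Users and rewards}
Users and channels are both indexed by $U$. Put
\[
a_t(u)=g_t^{-1}u,\qquad 0\le t\le m.
\]
By the two lemmas, a single segment of length at most $m$ has no fixed point. Hence $a_0(u),\ldots,a_m(u)$ are distinct. Likewise $s_t^j$ has no fixed point for $0<j<k$, so all orbits of $s_t$ have size $k$.

User $u$ starts in $a_0(u)=u$. She has strict preferences with
\[
\mu_{u,a_0(u)}<\mu_{u,a_1(u)}<\cdots<\mu_{u,a_m(u)},
\]
and ranks all other channels below $a_0(u)$.

Given a large $N$, take the largest odd $n$ with $Dn\le N$, and let $m=\lfloor n/C\rfloor$. Add $N-Dn<2D$ extra users with strict preferences, each starting in a new channel that is her favourite. They never take part in a voluntary exchange.

\section{Analysis of Voluntary Exchanges}\label{sec:vol}
In this section $k$ is fixed, and implied constants may depend on it.

\begin{thm}\label{thm:vol}
For every $k\ge2$, $V_k(N)=\Theta(N^2)$. More precisely, in every maximal voluntary sequence of the conveyor instance, each user $u\in U$ visits $a_0(u),\ldots,a_m(u)$ in this order. The sequence has exactly $|U|m/k$ exchanges, and ends with every user in her favourite channel.
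\end{thm}

\subsection{Clocks}
A \emph{clock} is a map $\theta:U\to\{0,\ldots,m\}$ such that, for each $1\le t\le m$, the set $\{u:\theta(u)\ge t\}$ is a union of orbits of $s_t$. It \emph{describes} a configuration if each $u\in U$ holds $a_{\theta(u)}(u)$. The zero clock describes the initial configuration.

Suppose that $1\le t\le m$ and that $\theta=t-1$ on an orbit of $s_t$. In the corresponding \emph{scheduled exchange}, each $u$ in the orbit hands her channel to $s_tu$. Since
\[
a_t(s_tu)=g_{t-1}^{-1}u=a_{t-1}(u),
\]
this exchange is voluntary. Raising $\theta$ to $t$ on the orbit gives a clock that describes the result.

\subsection{Proof of Theorem \ref{thm:vol}}
\subsubsection{Every voluntary exchange is scheduled}
Consider a voluntary $k$-exchange from a configuration described by $\theta$. Take one of its cycles $u_1,\ldots,u_\ell$, where $2\le\ell\le k$ and $u_{i+1}$ receives the channel $x_i$ of $u_i$. Indices are modulo $\ell$.

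Write $t_i=\theta(u_i)$, so that $u_i=g_{t_i}x_i$. Preferences are strict, so $u_{i+1}$ gains. Therefore
\begin{align}\label{eq:gain}
u_{i+1}=g_{t_i'}x_i\quad\text{for some } t_i' \text{ with } t_{i+1}<t_i'\le m.
\end{align}

We claim that $\theta(g_tx_i)\ge t$ for all $0\le t\le t_i$. This holds for $t=t_i$. If it holds for some $t\ge1$, then $\theta(g_{t-1}x_i)\ge t$ as well, because $g_{t-1}x_i$ and $g_tx_i$ lie in the same orbit of $s_t$. The claim follows by downward induction.

By \eqref{eq:gain}, $\theta(g_{t_i'}x_i)<t_i'$, so $t_i'>t_i$. Thus $w_i=g_{t_i'}g_{t_i}^{-1}$ is a segment of length at most $m$, and it maps $u_i$ to $u_{i+1}$. The product $w_\ell\cdots w_1$ fixes $u_1$. By Lemma~\ref{lem:action} it equals $1$, and by Lemma~\ref{lem:words} we have $\ell=k$ and $t_i'=t_i+1$ for all $i$.

Now \eqref{eq:gain} gives $t_{i+1}\le t_i$ all around the cycle. Hence the $t_i$ have a common value $t-1$, and $u_{i+1}=s_tu_i$. The cycle has $k$ users, so it is the whole exchange, and it is scheduled. By induction, every reachable configuration is described by a clock.

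\subsubsection{The process cannot stop early}
Suppose the smallest value of $\theta$ is $t-1<m$, attained at $u$. No user in the $s_t$-orbit of $u$ has $\theta\ge t$, since otherwise $u$ would too. So $\theta=t-1$ on the whole orbit, and a scheduled exchange is available.

\subsubsection{Counting}
A maximal sequence therefore takes $\theta$ from $0$ to $m$ everywhere, raising it by one at $k$ users in each step. Its length is $|U|m/k=\Omega(N^2)$. The upper bound is \eqref{eq:upper}. \hfill\IEEEQED

\medskip
Running exchanges in parallel still requires $m=\Omega(N)$ rounds. Nor does it help to settle for approximate efficiency. If $\mu_{u,a_t(u)}=(t+1)/(m+1)$, the total reward starts at $O(1)$ and rises by $O(1/N)$ per exchange. Reaching even half of the optimum then takes $\Omega(N^2)$ exchanges.

\subsection{Learning}
Now let the rewards be Bernoulli with unknown means. In each time slot every user may sample one channel, not necessarily the one she holds. Channels change hands only through $k$-exchanges. Call a protocol \emph{$(\Delta,\delta)$-safe} if the following holds whenever any two means of the same user differ by at least $\Delta$: with probability at least $1-\delta$, it makes only voluntary exchanges and stops in a $k$-stable configuration.

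\begin{thm}\label{thm:learn}
Let $N$ be large, $\Delta\le1/(2N)$ and $\delta\le1/4$. There is an instance on which every $(\Delta,\delta)$-safe protocol, even a centralized one, needs $\Omega(N\Delta^{-2}\log(1/\delta))$ slots in expectation. If users can sense which channels are busy, as in \cite{Avner}, a distributed safe protocol needs only $O(N\Delta^{-2}\log(N/\delta))$ slots.
\end{thm}

\begin{IEEEproof}
Use the conveyor instance, giving each user the means $1/4+j\Delta$, $0\le j<N$, in her order of preference. Fix $u\in U$ and $1\le t\le m$. Obtain $\mu'$ from $\mu$ by interchanging the means of $u$ in $a_{t-1}(u)$ and $a_t(u)$. Let $\mathcal E$ be the event that some exchange moves $u$ from $a_{t-1}(u)$ to $a_t(u)$. Theorem~\ref{thm:vol} gives $\mathbb P_\mu(\mathcal E)\ge1-\delta$. Under $\mu'$ this move harms $u$, so $\mathbb P_{\mu'}(\mathcal E)\le\delta$.

We use the change of measure inequality \cite[Lemma~1]{Kaufmann}. For a bounded stopping time and an event $\mathcal E'$ determined by that time,
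\[
\sum_{v,a}\mathbb E_\mu[T_{v,a}]\,\kl(\mu_{v,a},\mu'_{v,a})
\ge \kl\big(\mathbb P_\mu(\mathcal E'),\mathbb P_{\mu'}(\mathcal E')\big).
\]
Here $T_{v,a}$ counts the samples of channel $a$ by user $v$, and $\kl$ is the binary relative entropy. Apply this to the protocol cut off at a horizon that tends to infinity. In the limit the right side is at least $\kl(1-\delta,\delta)\ge\ln(1/(2.4\delta))$. Only two divergences on the left are nonzero. Each is at most $16\Delta^2/3$, because the means lie in $[1/4,3/4]$. Hence
\[
\mathbb E_\mu\big[T_{u,a_{t-1}(u)}+T_{u,a_t(u)}\big]\ge\frac{3}{16\Delta^2}\ln\frac1{2.4\delta}.
\]
User $u$ takes at most one sample per slot, so summing over odd $t\le m$ proves the lower bound.

For the upper bound, the user who starts in channel $j$ samples channel $j+t \bmod N$ in slot $t$. After $\lceil2\Delta^{-2}\ln(2N^2/\delta)\rceil$ passes over the channels, Hoeffding's inequality shows that all rankings are correct with probability at least $1-\delta$. Each user then broadcasts her ranking by on-off signalling in her initial channel, in $N\lceil\log_2N\rceil$ slots. All users compute the same maximal voluntary sequence, and carry it out in $O(N^2)$ slots.
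\end{IEEEproof}

In the same instance a user can identify her favourite channel from $\tilde O(\Delta^{-2})$ samples \cite{EvenDar}, and the favourites form a stable configuration. The extra factor of $N$ in the number of samples is the price of getting there by consent.

\section{The Counter Instance}\label{sec:counter}

\subsection{Construction outline}
We make profitable exchanges execute a program. The total reward is a sum of fixed terms, one per user, and it must rise at every step. We therefore start from programs that carry such an objective, and translate them three times: into networks of automata, into matchings with switchable endpoints, and finally into users and channels.

\subsection{Programs}
A \emph{program} is a finite directed multigraph with a start node, together with Boolean variables and their initial values. Each arc has a label $x:b\to b'$. It can be taken when $x=b$, and it sets $x$ to $b'$, where possibly $b'=b$. Arcs leaving the same node name the same variable and have different values of $b$. The program halts when no arc can be taken.

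A \emph{grading} assigns integers $\pi(\ell)$ to the nodes and $v(x)$ to the variables, so that every arc from $\ell$ to $\ell'$ satisfies
\begin{align}\label{eq:grading}
\pi(\ell')-\pi(\ell)+v(x)(b'-b)\ge1.
\end{align}

The \emph{$d$-bit counter} has variables $x_0,\ldots,x_{d-1}$, initially zero, and nodes $\ell_0,\ldots,\ell_d$, starting at $\ell_0$. For $i<d$ it has the arcs
\[
\ell_i\xrightarrow{\,x_i:1\to0\,}\ell_{i+1},\qquad
\ell_i\xrightarrow{\,x_i:0\to1\,}\ell_0 .
\]
It returns to $\ell_0$ exactly $2^d-1$ times and then halts at $\ell_d$. The choice $\pi(\ell_i)=2^{i+1}-2$ and $v(x_i)=2^{i+1}-1$ gives equality in \eqref{eq:grading} for every arc.

\subsection{Networks of automata}\label{ssec:net}
A \emph{network} consists of components with disjoint finite sets of states. Each state $p$ is \emph{hot} or \emph{cold} and has an integer score $E(p)$. A \emph{rule} $(p,q)\to(p',q')$ joins two different components. It takes the first from a hot state $p$ to a cold state $p'$, and the second from a cold state $q$ to a hot state $q'$. A \emph{global state} lists one state of each component.

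A network with an initial global state is \emph{proper} if:
\begin{itemize}
\item[(a)] any two components are joined by at most one rule;
\item[(b)] every rule has $E(p')+E(q')>E(p)+E(q)$;
\item[(c)] initially exactly one component is hot, and at most one rule applies in each reachable global state.
\end{itemize}
A proper network has a unique maximal run $S_0,\ldots,S_L$, and each $S_t$ contains exactly one hot state.

A graded program is translated as follows. Each node is a component with states hot and cold. Each arc $\alpha$ has three further components $\alpha_1,\alpha_2,\alpha_3$ of the same kind. Each variable $x$ has two components $F_{x,0}$ and $F_{x,1}$, with cold states on and off. Initially only the start node is hot, and $F_{x,b}$ is on exactly when $x=b$.

Let $\alpha$ lead from $\ell$ to $\ell'$ with label $x:b\to b'$. Write $F=F_{x,b}$ and $G=F_{x,b'}$. Add a new hot state $h_\alpha$ to $F$ and a new hot state $h'_\alpha$ to $G$, and introduce six rules:
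\begin{align*}
(\ell^{\hot},F^{\on})&\to(\ell^{\cold},h_\alpha),\\
(h_\alpha,\alpha_1^{\cold})&\to(F^{\off},\alpha_1^{\hot}),\\
(\alpha_1^{\hot},\alpha_2^{\cold})&\to(\alpha_1^{\cold},\alpha_2^{\hot}),\\
(\alpha_2^{\hot},G^{\off})&\to(\alpha_2^{\cold},h'_\alpha),\\
(h'_\alpha,\alpha_3^{\cold})&\to(G^{\on},\alpha_3^{\hot}),\\
(\alpha_3^{\hot},\ell'^{\,\cold})&\to(\alpha_3^{\cold},\ell'^{\,\hot}).
\end{align*}
Put $E(\ell^{\hot})=6\pi(\ell)$ and $E(F_{x,b}^{\on})=6v(x)b$, and give all other cold states score zero. Each of the first five rules enters a hot state that is private to $\alpha$. Choose these five scores in turn so that each of those rules gains exactly one.

\subsection{Terminal systems}\label{ssec:term}
A \emph{terminal system} is a bipartite graph with integer edge weights, whose vertices are called user terminals and channel terminals. The two sides are partitioned into equally many \emph{classes}. A \emph{position} consists of one \emph{active} terminal from each class, and a perfect matching of the active terminals in the graph. There are two kinds of move:
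\begin{itemize}
\item A \emph{slide} replaces one active terminal by another terminal of its class, which inherits its partner.
\item A \emph{rotation} keeps the active terminals and replaces at most $k$ matching edges.
\end{itemize}
A move must result in a position. It is \emph{improving} if it raises the weight of the matching.

A proper network is translated as follows. Each component has a user class $\{u_p\}$ and a channel class $\{a_p\}$, indexed by its states. Each state $p$ has a \emph{home edge} $u_pa_p$ of base weight $8E(p)$.

For each rule $(p,q)\to(p',q')$ define three pairs of states,
\begin{gather*}
(p_0,q_0)=(p,q),\qquad (p_1,q_1)=(p,q'),\\
(p_2,q_2)=(p',q').
\end{gather*}
For $i=0,1,2$ add the \emph{cross edges} $e_i=u_{p_i}a_{q_i}$ and $f_i=u_{q_i}a_{p_i}$. Both have base weight $\omega_i$, where
\begin{gather*}
\omega_0=4\big(E(p)+E(q)\big)+1,\qquad \omega_1=\omega_0+1,\\
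\omega_2=4\big(E(p')+E(q')\big)-1 .
\end{gather*}
By (b), $\omega_0<\omega_1<\omega_2$.

The \emph{heat} of an edge is $2$ for the home edge of a hot state, $1$ for a cross edge, and $0$ otherwise. The weight of an edge is its base weight minus $H$ times its heat. Here $H=2k\Lambda+1$, and $\Lambda$ is the largest absolute base weight. For a global state $S$, let $[S]$ be the position formed by its home edges. The initial position is $[S_0]$.

\subsection{Users and channels}\label{ssec:gadget}
Finally we replace each class by a gadget, which for $k=2$ is a case of Tutte's factor gadget \cite{Tutte}. Suppose the class has $s$ terminals. Attach to each terminal a new path with $k-2$ edges, and call its far end a \emph{tip}. For $k=2$ the tip is the terminal itself. Add $s-1$ \emph{core} vertices if $k$ is even, and one core vertex if $k$ is odd. Join every core vertex to every tip. All gadget edges have weight zero.

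The resulting graph is bipartite, and its two sides are the users and the channels. Let $\Lambda'\ge1$ bound the absolute edge weights. The reward of a user in a channel is the weight of their edge, or $-2k\Lambda'$ if they are not adjacent. An increasing affine map brings all rewards into $[0,1]$, without changing which exchanges are profitable.

\section{Analysis of Profitable Exchanges}\label{sec:prof}

\begin{thm}\label{thm:prof}
Let $k\ge2$.
\begin{enumerate}
\item For every $N\ge24k$, we have $P_k(N)\ge2^{\lfloor N/(24k)\rfloor}$.
\item Fix $k$, let $\Delta$ be small and let $N\ge24k\log_2(1/\Delta)$. There is an instance whose rewards are multiples of $\Delta$ in which every maximal profitable sequence has length $\Omega\big(N/(\Delta\log(1/\Delta))\big)$. With such rewards, no profitable sequence is longer than $N/\Delta$.
\item Fix $k$. Given an instance with rational rewards, a user $u$ and a channel $a$, it is PSPACE-complete to decide whether some maximal profitable sequence ends with $u$ in $a$. Hardness holds even when all maximal sequences give the same answer.
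\end{enumerate}
\end{thm}

\subsection{Correctness of the translations}
The following lemmas, one for each translation, are proved in Appendix~\ref{app:prof}.

\begin{lem}\label{lem:net}
The network of a graded program is proper. Its run applies six rules for each arc that the program takes. At its end, $F_{x,b}$ is on exactly when the final value of $x$ is $b$.
\end{lem}

\begin{lem}\label{lem:term}
Let a proper network have the run $S_0,\ldots,S_L$. In its terminal system, every maximal sequence of improving moves from $[S_0]$ has length at least $4L$ and ends in $[S_L]$.
\end{lem}

\begin{lem}\label{lem:gadget}
A system with $M$ terminals yields at most $kM/2$ users, and equally many channels. Deleting the gadget edges maps the perfect matchings of the resulting graph onto the positions. It maps every maximal profitable sequence that starts from such a matching to a maximal sequence of improving moves of the same length.
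\end{lem}

\subsection{Proof of Theorem \ref{thm:prof}}
In each part we apply the three translations to a graded program, and start from a configuration that maps to $[S_0]$.

\subsubsection{Exponential length}
The $d$-bit counter has $d+1$ nodes, $2d$ arcs and $d$ variables. Its network has
\[
2(d+1)+8\cdot2d+4d\le24d
\]
states. There are thus at most $48d$ terminals and $24kd$ users. The counter takes at least $2^d$ arcs, so by Lemmas~\ref{lem:net}--\ref{lem:gadget} every maximal profitable sequence has length at least $2^d$. Take $d=\lfloor N/(24k)\rfloor$, and pad the graph to $N$ users with isolated edges of weight zero.

\subsubsection{Bounded precision}
The scores and base weights of the counter are $O(2^d)$ in absolute value. The final rewards are therefore integers in an interval of length at most $ck^22^d$, for an absolute constant $c\ge1$. Choose the largest $d$ with $ck^22^d\le1/\Delta$. Take $\lfloor N/(24kd)\rfloor\ge1$ disjoint copies of the graph, and pad as before. Shift the rewards so that the least is zero, and multiply them by $\Delta$.

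Regard the copies as one terminal system. Lemma~\ref{lem:gadget} applies to it, but a rotation could act on several copies at once. For $k\le3$ this is impossible, since a rotation changes at least two edges in every copy that it touches. For general $k$ we use the following consequence of the proof of Lemma~\ref{lem:term}, established in Appendix~\ref{app:copies}: after a modification that multiplies the weights by at most a constant depending on $k$, every maximal sequence contains at least $L$ slides in each copy. Adjusting $c$ by that constant, the length is at least $\lfloor N/(24kd)\rfloor2^d$, as claimed.

For the upper bound, the total reward lies in $[0,N]$ and rises by at least $\Delta$ in each exchange.

\subsubsection{Predicting the outcome}
A maximal sequence can be guessed one step at a time, so the problem is in $\mathrm{NPSPACE}=\mathrm{PSPACE}$.

For hardness, let a circuit compute $f:\{0,1\}^d\to\{0,1\}^d$, and let $z\in\{0,1\}^d$. It is PSPACE-hard to decide whether the first bit of the $(2^d-1)$-th iterate of $f$ on $z$ is one. Indeed, $f$ can be one step of a halting polynomial-space machine, with halting configurations fixed and the first bit marking acceptance.

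An acyclic program of polynomial size performs $z\leftarrow f(z)$, using one extra variable per gate. For each gate in turn, it branches on the inputs along arcs $x:b\to b$. It then writes the result $\beta$ to the gate's variable $y$ along the two arcs $y:0\to\beta$ and $y:1\to\beta$. Finally it copies the outputs to $z$ in the same way.

Identify the exit of this program with $\ell_0$, and redirect all arcs $x_i:0\to1$ of the counter to its entry. Suppose it has $B-1$ nodes besides the exit. Give them the values $\pi=-(B-1),\ldots,-1$ in topological order, and give the new variables $v=0$. Multiply the grading of the counter by $B$. A redirected arc then gains at least $B-(B-1)=1$, and all other arcs also satisfy \eqref{eq:grading}.

The combined program applies $f$ exactly $2^d-1$ times. Let $p$ be the state $F_{z_1,1}^{\on}$. By Lemmas~\ref{lem:net}--\ref{lem:gadget}, a maximal profitable sequence ends with user $u_p$ in channel $a_p$ if and only if the final value of $z_1$ is one. The instance is computable in polynomial time. \hfill\IEEEQED

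\section{Discussion}\label{sec:disc}
The two acceptance rules lead to very different worst cases. Under consent, the quadratic bound given by the potential of \cite{Avner} is optimal, and no choice of initiators, extra signalling or bounded coalitions can improve its order. Under total reward, no schedule guarantees convergence in a polynomial number of trades. This supports the choice of stability in \cite{Avner} for a reason that has nothing to do with the cost of communication.

The bounds concern the route and not the destination. An optimal assignment can be computed in polynomial time, and every permutation is a product of two involutions. Users who accept a temporary loss can therefore reach any configuration in two rounds of swaps. For the same reason, our results do not bound protocols that make harmful exchanges, as CSM-MAB may do while its optimistic indices misorder the channels.

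Several questions remain. The constant in Theorem~\ref{thm:vol} is very small, and we do not know the order of $V_k(N)$ when $k$ grows with $N$. For fixed $k$, the logarithm of $P_k(N)$ lies between $\Omega(N)$ and $O(N\log N)$. Finally, both instances are highly structured, so they do not conflict with the fast convergence observed in \cite{Avner} for random rewards.

\appendices
\section{Proofs of lemmas from Section \ref{sec:conveyor}}\label{app:vol}
We use two standard facts about the free product $\Gamma$. First, a nonempty word $s_{i_1}^{e_1}\cdots s_{i_j}^{e_j}$, with neighbouring generators different and all exponents in $\{1,\ldots,k-1\}$, is not $1$ \cite[Ch.~IV]{Lyndon}. Second, $\Gamma$ is residually finite \cite{Gruenberg}: for any finite set of elements other than $1$, there is a finite quotient in which none of them becomes $1$.

\subsection{Proof of Lemma \ref{lem:words}}
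Write the segments one after another, and split the word into maximal blocks of equal letters. Neighbouring letters within a segment differ, so a block contains at most one letter of each segment. If all blocks are shorter than $k$, the word is not $1$.

Otherwise $\ell=k$, and some block $s_i^k$ consists of the last letter of the leftmost segment, all the middle segments, and the first letter of the rightmost segment. Delete this block. What remains of the leftmost segment is empty or ends in $s_{i+1}$. What remains of the rightmost one is empty or begins with $s_{i-1}$, with indices modulo $r$. These two generators differ because $r\ge3$. The remaining word thus has no equal neighbours, and it equals $1$ only if it is empty. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:action}}
\subsubsection{Factoring a translation}
Let $A$ be the group of maps $x\mapsto2^jx+\beta$ of $\Z[1/2]$, where $j\in\Z$ and $\beta\in\Z[1/2]$. This is the Baumslag--Solitar group $BS(1,2)$. Let $W$ be the group of maps
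\[
(b,x)\mapsto(b+e,f_b(x)),\qquad e\in\Z_k,\quad f_b\in A,
\]
of $\Z_k\times\Z[1/2]$. We call $b$ the \emph{sheet}. Put
\[
\rho(b,x)=(b+1,x),\qquad \tau(b,x)=(b,x+1).
\]

Let $W_0$ consist of all finite products of conjugates of $\rho$. Since $\rho^k=1$, it is a normal subgroup. We show that $\tau\in W_0$.

For $f\in A$, let $f^{[b]}$ act as $f$ on sheet $b$ and trivially elsewhere. Then $\rho f^{[b]}\rho^{-1}=f^{[b+1]}$, so all the $f^{[b]}$ are equal modulo $W_0$. As $f^{[0]}$ commutes with $g^{[1]}$, it commutes with $g^{[0]}$ modulo $W_0$, for any $f,g\in A$. Take $f(x)=2x$ and $g(x)=x+1$. Then $fgf^{-1}g^{-1}=g$, so $g^{[0]}\in W_0$. Hence $\tau=\prod_bg^{[b]}\in W_0$.

We may therefore fix a factorization
\[
\tau=\sigma_r\cdots\sigma_1,\qquad \sigma_i^k=1,
\]
with $r\ge3$, inserting identity factors if needed. This determines $r$, and a homomorphism $\varphi:\Gamma\to W$ with $\varphi(s_i)=\sigma_i$.

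\subsubsection{Products of segments}
Let $Q_\alpha=\varphi(g_\alpha)$ for $0\le\alpha<r$. If $t=qr+\alpha$, then $\varphi(g_t)=Q_\alpha\tau^q$. A segment of length $\lambda$ therefore maps to
\begin{align}\label{eq:segment}
Q_{\alpha'}\tau^hQ_\alpha^{-1},\qquad 0\le h\le\lambda<r(h+1).
\end{align}

Let $\mathcal F$ be the finite set of products of at most $2k$ elements $Q_\alpha^{\pm1}$. Choose an integer $J\ge1$ such that every map $x\mapsto2^jx+\beta$ occurring on a sheet of an element of $\mathcal F$ satisfies
\begin{align}\label{eq:J}
|j|\le J,\qquad |\beta|\le2^J,\qquad 2^J\beta\in\Z .
\end{align}
The number $J$ depends only on $k$.

Let $w$ be a product of $\ell\le k$ segments of length at most $m$, with exponents $h_1,\ldots,h_\ell$ in \eqref{eq:segment}, from left to right. Collecting the factors $Q_\alpha^{\pm1}$ on the right gives
\[
\varphi(w)=(R_1\tau^{h_1}R_1^{-1})\cdots(R_\ell\tau^{h_\ell}R_\ell^{-1})\,R_0,\qquad R_i\in\mathcal F .
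\]
Each factor $R_i\tau^{h_i}R_i^{-1}$ preserves every sheet, and translates it by $2^{j_i}h_i$, where $|j_i|\le J$ and $j_i$ depends on the sheet. So on any given sheet $\varphi(w)$ has the form
\begin{align}\label{eq:form}
(b,x)\mapsto\Big(b+e,\;2^jx+\beta+\sum_i2^{j_i}h_i\Big),
\end{align}
where $j$ and $\beta$ come from $R_0$ and satisfy \eqref{eq:J}.

\subsubsection{Long products}
Put $C=4^J(k+2)$, and let $n\ge Cm$ be odd. The group $W$ acts on
\[
Y=\Z_k\times\Z_{J+1}\times\Z_n
\]
as follows. An element that acts on sheet $b$ by $(b,x)\mapsto(b+e,2^jx+\beta)$ sends
\[
(b,y,x)\mapsto(b+e,\;y+j,\;2^jx+\beta).
\]
This is an action, because $2$ is invertible modulo $n$ and the exponents $j$ add under composition.

Suppose $\varphi(w)$ fixes a point of $Y$, and consider \eqref{eq:form} on the sheet of that point. The middle coordinate gives $j\equiv0 \pmod{J+1}$, so $j=0$. The last coordinate then shows that $n$ divides the integer
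\[
z=2^J\beta+\sum_i2^{J+j_i}h_i .
\]
With $h=\sum_ih_i\le km$, we have
\[
h-4^J\le z\le4^J(km+1)<n .
\]
Hence $z\le0$, and $h\le4^J$.

\subsubsection{Short products}
If $h\le4^J$, then by \eqref{eq:segment} every segment of $w$ is shorter than $r(4^J+1)$. Such products lie in a finite subset of $\Gamma$ that does not depend on $m$ or $n$. Fix a finite quotient $\bar\Gamma$ in which none of its nontrivial elements becomes $1$. These elements act on $\bar\Gamma$ by left multiplication without fixed points.

The product action on $U=Y\times\bar\Gamma$ has the required property, with $D=k(J+1)|\bar\Gamma|$. \hfill\IEEEQED

\section{Proofs of lemmas from Section \ref{sec:prof}}\label{app:prof}

\subsection{Proof of Lemma \ref{lem:net}}
The rules of an arc $\alpha$ join consecutive components in the list
\[
\ell,\;F_{x,b},\;\alpha_1,\;\alpha_2,\;F_{x,b'},\;\alpha_3,\;\ell' .
\]
The first pair determines the arc, since arcs leaving $\ell$ have different values of $b$. The other five pairs are distinct, and each contains a component private to $\alpha$. This proves (a).

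The six gains add up to six times the left side of \eqref{eq:grading}. The first five equal one, so the last is at least one. This proves (b).

Suppose that node $\ell$ is the only hot component, and that the components $F_{x,b}$ encode the current values of the variables. Then the only rule that can apply is the first rule of the arc $\alpha$ that the program takes. If there is no such arc, no rule applies. Each of the next five hot states occurs on the left of exactly one rule, namely the next rule of $\alpha$. That rule does apply, because the components $\alpha_i$ and $\ell'$ are cold when needed, and both $F_{x,0}$ and $F_{x,1}$ are off after the second rule. After six rules, $\ell'$ is the only hot component and the new value of $x$ is encoded. Induction gives (c) and the remaining claims. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:term}}\label{app:term}
For $t<L$, let $(p,q)\to(p',q')$ be the rule applied in $S_t$. Let $X$ and $Y$ be the components of $p$ and $q$. Obtain the position $[S_t;i,j]$ from $[S_t]$ by replacing the home edges of $X$ and $Y$ with $e_i$ and $f_j$. We show that the only possible improving moves from these positions are
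\begin{align}
[S_t]&\to[S_t;0,0],\nonumber\\
[S_t;i,j]&\to[S_t;i+1,j]\ \text{ or }\ [S_t;i,j+1],\label{eq:moves}\\
[S_t;2,2]&\to[S_{t+1}]\ \text{ or }\ [S_{t+1};0,0],\nonumber
\end{align}
whenever the target is defined. All these positions have total heat two. A move changes the base weight by at most $2k\Lambda<H$, so an improving move cannot raise the heat.

\subsubsection{Slides}
A slide replaces a matching edge by another edge that shares an endpoint with it and joins the same two classes. Home edges are pairwise disjoint, so they cannot slide. By (a), the only edges from the user class of $X$ to the channel class of $Y$ are $e_0,e_1,e_2$. They form a path in this order, with increasing weights. The same holds for $f_0,f_1,f_2$. So the improving slides are exactly those in the second line of \eqref{eq:moves}.

\subsubsection{When rotations are possible}
The result of an improving rotation has heat at most two. A position cannot have exactly one cross edge. Hence the result either has only home edges, at most one of them hot, or has two cross edges between one pair of components and cold home edges elsewhere.

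Suppose the rotation starts from $[S_t;i,j]$. If the result has a crossed pair, that pair is not $\{X,Y\}$, since the position would then be unchanged. In either case, $X$ or $Y$ ends up on a cold home edge. The active terminals of $X$ are $u_{p_i}$ and $a_{p_j}$, which are both cold only if $i=j=2$. Those of $Y$ are $u_{q_j}$ and $a_{q_i}$, which are both cold only if $i=j=0$.

So an improving rotation starts from $[S_t]$, $[S_t;0,0]$ or $[S_t;2,2]$. In each case the active terminals are those of $[S]$, for a global state $S$ of the run.

\subsubsection{Where rotations lead}
Let $w$ be the weight of $[S]$. Any other position with the same active terminals and heat at most two crosses two components. Their states in $S$ must form one of the three pairs $(p_i,q_i)$ of the rule that joins them. The case $i=1$ is impossible, because $S$ has only one hot state. If $i=0$, the rule applies in $S$, so the position is $[S;0,0]$, and its weight is $w+2$. If $i=2$, the weight is $w-2$.

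The rotation starts from a position of weight at least $w-2$. It can therefore lead only to $[S]$ or $[S;0,0]$, as listed in \eqref{eq:moves}.

\subsubsection{Conclusion}
The moves $[S_t]\to[S_t;0,0]$ and $[S_t;2,2]\to[S_{t+1}]$ change two edges, so they are available for every $k$. Thus each listed position other than $[S_L]$ has an improving move, and $[S_L]$ has none. Every maximal sequence ends in $[S_L]$, and makes four slides for each $t<L$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:gadget}}
\subsubsection{Matchings and positions}
A gadget with $s$ terminals has at most $ks$ vertices. It has exactly one more vertex on the side of its terminals than on the other side. The two sides have equally many classes, so the claims on size follow.

Only terminals have edges that leave a gadget. Hence in every perfect matching exactly one terminal of each class is matched outside its gadget, and these terminals form a position. Conversely, every position extends to a perfect matching. The matching along each path is forced, and the core is matched to the tips of the $s-1$ inactive terminals if $k$ is even, or to the tip of the active terminal if $k$ is odd. Corresponding matchings and positions have the same weight.

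\subsubsection{Moves give exchanges}
A rotation is a $k$-exchange. Consider a slide from terminal $y$ to terminal $y'$, with partner $z$. Go from $z$ to $y$ and along its path to the tip. Continue through the core vertex that is matched to one of the two tips, along the other path to $y'$, and back to $z$. This is an alternating cycle with $2k$ edges. Switching it is a $k$-exchange that performs the slide.

\subsubsection{Exchanges give moves}
Suppose a $k$-exchange starts from a perfect matching of the graph and uses a non-edge. Its participants had total reward at least $-k\Lambda'$, and now have at most $-2k\Lambda'+(k-1)\Lambda'$. So it is not profitable.

A profitable exchange therefore switches disjoint alternating cycles of the graph, with at most $2k$ edges in total. Suppose one of these cycles has both gadget edges and other edges. A maximal run of gadget edges on it joins two distinct terminals $y,y'$ of one class, so it has at least $2k-2$ edges. Since $y$ and $y'$ are on the same side, the rest of the cycle is a path $y,z,y'$, and there are no other cycles. The exchange induces a slide.

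Otherwise, each cycle either lies within a gadget, and does not affect the position, or passes only through active terminals. The exchange then induces a rotation. In both cases the induced move has the same gain as the exchange.

Thus every profitable exchange induces an improving move, and a configuration has a profitable exchange exactly when its position has an improving move. \hfill\IEEEQED

\subsection{Disjoint copies}\label{app:copies}
We prove the statement used in the second part of Theorem~\ref{thm:prof}. Consider disjoint copies of one terminal system from Section~\ref{ssec:term}. A rotation might now offset a loss in one copy by gains in others. To prevent harmful losses, we change the base weights. Give each home edge base weight $8kE(p)$, and put
\begin{gather*}
\omega_0=4k\big(E(p)+E(q)\big)+1,\qquad \omega_1=\omega_0+1,\\
\omega_2=4k\big(E(p')+E(q')\big)-1 .
\end{gather*}
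Define $H$ as before from the new $\Lambda$. We also apply the gadgets of Section~\ref{ssec:gadget} to the union as a whole, so that by Lemma~\ref{lem:gadget} a slide is never combined with any other move.

It remains to deal with rotations that enter a position of weight $w-2$ in the notation of Appendix~\ref{app:term}. Such a position undoes the last step of some rule whose right side occurs in $S$. Call it \emph{parked at $S$}. The position $[S_t;2,2]$ is parked at $S_{t+1}$. Enlarge the list of positions of Appendix~\ref{app:term} by all positions parked at a state of the run. Every listed position has heat two. A parked position has no improving slide, since its cross edges are the last edges $e_2,f_2$ of their paths. Its active terminals are those of $[S]$, and it has an improving rotation to $[S]$.

Suppose every copy is in a listed position. Each such position has a hot active terminal, and no position has heat exactly one. So no rotation can bring the heat of a copy below two. An improving rotation cannot raise the total heat, so it leaves every copy with heat exactly two. The arguments of Appendix~\ref{app:term} use only this bound to identify the possible results. They show that each copy touched by the rotation has the active terminals of some $[S]$ in the run, and ends in $[S]$, in $[S;0,0]$, or parked at $S$. A slide affects one copy, and is as in \eqref{eq:moves}.

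Hence all copies remain in listed positions. A maximal sequence ends with every copy in $[S_L]$, since every other listed position has an improving move. Rotations do not change the active terminals, so each copy makes all of its $4L$ slides. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{Boursier} E.~Boursier and V.~Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{Kalathil} D.~Kalathil, N.~Nayyar, and R.~Jain, ``Decentralized learning for multiplayer multiarmed bandits,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Bistritz} I.~Bistritz and A.~Leshem, ``Distributed multi-player bandits -- a game of thrones approach,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{Avner} O.~Avner and S.~Mannor, ``Multi-user communication networks: A coordinated multi-armed bandit approach,'' arXiv:1808.04875, 2018.
\bibitem{Darak} S.~J. Darak and M.~K. Hanawal, ``Multi-player multi-armed bandits for stable allocation in heterogeneous ad-hoc networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~37, 2019.
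\bibitem{Shapley} L.~Shapley and H.~Scarf, ``On cores and indivisibility,'' \emph{J. Math. Econ.}, vol.~1, 1974.
\bibitem{Damamme} A.~Damamme, A.~Beynier, Y.~Chevaleyre, and N.~Maudet, ``The power of swap deals in distributed resource allocation,'' in \emph{Proc. AAMAS}, 2015.
\bibitem{Beynier} A.~Beynier, N.~Maudet, S.~Rey, and P.~Shams, ``Swap dynamics in single-peaked housing markets,'' arXiv:1906.10250, 2019.
\bibitem{Brandt} F.~Brandt and A.~Wilczynski, ``On the convergence of swap dynamics to Pareto-optimal matchings,'' in \emph{Proc. WINE}, 2019.
\bibitem{Gourves} L.~Gourv\`es, J.~Lesca, and A.~Wilczynski, ``Object allocation via swaps along a social network,'' in \emph{Proc. IJCAI}, 2017.
\bibitem{Dunne} P.~E. Dunne, ``Extremal behaviour in multiagent contract negotiation,'' \emph{J. Artif. Intell. Res.}, vol.~23, pp.~41--78, 2005.
\bibitem{DunneChev} P.~E. Dunne and Y.~Chevaleyre, ``The complexity of deciding reachability properties of distributed negotiation schemes,'' \emph{Theor. Comput. Sci.}, vol.~396, 2008.
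\bibitem{Ackermann} H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking, ``Uncoordinated two-sided matching markets,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{Schaffer} A.~A. Sch\"affer and M.~Yannakakis, ``Simple local search problems that are hard to solve,'' \emph{SIAM J. Comput.}, vol.~20, 1991.
\bibitem{Kaznatcheev} A.~Kaznatcheev and W.~Volgering, ``All ascents exponential from valued constraint graphs of pathwidth three,'' arXiv:2601.16156, 2026.
\bibitem{Ganian} R.~Ganian, H.~P. Hoang, C.~Komusiewicz, and N.~Morawietz, ``A parameterized-complexity framework for finding local optima,'' arXiv:2601.00560, 2026.
\bibitem{Heimann} S.~Heimann, H.~P. Hoang, and S.~Hougardy, ``Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment,'' arXiv:2610.31513, 2026.
\bibitem{Fearnley} J.~Fearnley and R.~Savani, ``The complexity of the simplex method,'' arXiv:1404.0605, 2014.
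\bibitem{Bonamy} M.~Bonamy, N.~Bousquet, M.~Heinrich, T.~Ito, Y.~Kobayashi, A.~Mary, M.~M\"uhlenthaler, and K.~Wasa, ``The perfect matching reconfiguration problem,'' in \emph{Proc. MFCS}, 2019.
\bibitem{Margulis} G.~A. Margulis, ``Explicit constructions of graphs without short cycles and low density codes,'' \emph{Combinatorica}, vol.~2, 1982.
\bibitem{Kaufmann} E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{EvenDar} E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.
\bibitem{Tutte} W.~T. Tutte, ``A short proof of the factor theorem for finite graphs,'' \emph{Canad. J. Math.}, vol.~6, 1954.
\bibitem{Lyndon} R.~C. Lyndon and P.~E. Schupp, \emph{Combinatorial Group Theory}. Springer, 1977.
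\bibitem{Gruenberg} K.~W. Gruenberg, ``Residual properties of infinite soluble groups,'' \emph{Proc. London Math. Soc. (3)}, vol.~7, 1957.
\end{thebibliography}

\end{document}
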